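\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{leftmargin=*,itemsep=0.45em}
\allowdisplaybreaks[1]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hG}{\widehat G}

\title{Gradient-Only Online Convex Optimization\\and the Exact Price of Unknown Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We consider online convex optimization on a domain of diameter $D$ when the
feedback is one subgradient per round, of norm at most $G$, and the
strong-convexity modulus $\mu$ is hidden. We determine the minimax regret of
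deterministic learners up to an additive $O(G^2/\mu)$. Let $\mu D\le G/2$ and
$n=(\mu D/G)^2T\ge4$. For known $\mu$ the minimax regret is
$\frac{G^2}{2\mu}(\log n+O(1))$. We prove that it becomes
$\frac{G^2}{2\mu}(\log n+\log\log n+O(1))$ once $\mu$ is uncertain by a factor
of two. Adapting to the whole range of $\mu$ costs
$\frac{G^2}{\mu}(\frac32\log\log T+O(1))$, and a Kraft inequality describes how
the cost can be shared among curvature scales. Our algorithm needs neither $G$
nor $T$, keeps $O(d)$ state, and extends to arbitrary norms and Bregman
divergences. It can also keep the logarithm-free convex bound of Asgari (2026)
unchanged. Its strongly convex regret is then
$\frac{G^2}{\mu}(\log T+2\log\log T+O(1))$ uniformly over all $\mu>0$, which
halves the leading constant of that paper and removes its geometric terms.
For fixed $\mu D/G$, a single quadratic leader attains both leading terms of
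the minimax regret.
\end{abstract}

\noindent\textbf{Declaration of generative AI use.}
The results, proofs and text of this paper were produced by an AI system.

\section{Introduction}\label{sec:intro}
If the losses are $\mu$-strongly convex and $\mu$ is known, online gradient
descent has regret at most $\frac{G^2}{2\mu}(1+\log T)$
\citep{Hazan2007}, and the constant $\frac12$ is optimal
\citep{Abernethy2008}. A learner that sees only a subgradient at its own
prediction cannot read $\mu$ off the feedback. Universal algorithms still
achieve logarithmic regret \citep{Wang2020,Asgari2026,Yang2026}, but their
bounds are larger by constant factors and contain terms that grow with the
diameter. They leave open how much regret ignorance of $\mu$ really causes,
and whether it causes any.

Our starting point is the main theorem of \citet{Asgari2026}. Write $\hG$ for
the largest observed subgradient norm and $\widehat S_T$ for the sum of
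squared norms. With $O(d)$ state and no gradient bound or horizon, that theorem
gives convex regret $\sqrt2D\widehat S_T^{1/2}+2D\hG$ and strongly convex regret
$D\hG+2\mu D^2+\frac{2\hG^2}{\mu}(\log T+O(1))$. The same paper asks whether
the terms involving $D$ can be removed without a learning-rate grid.

We prove four results.
\begin{enumerate}
\item \textbf{A sharp distance bound in every geometry.}
Theorem~\ref{thm:main} bounds linear regret by the cumulative Bregman
divergence to the comparator, for any norm and any strongly convex
regularizer. The learner also stays within a chosen budget of an arbitrary
reference algorithm.
\item \textbf{Half the constant and no geometric terms.}
Corollary~\ref{cor:uniform} keeps the convex bound above and gives strongly
convex regret $\frac{\hG^2}{\mu}(\log T+2\log\log T+C)$ for every $\mu>0$,
with an absolute constant $C$.
\item \textbf{Lower bounds that match up to an additive constant.}
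Theorem~\ref{thm:lower} and Corollary~\ref{cor:price} identify the price of
adaptation. In units of $\hG^2/\mu$, it is $\frac12\log\log n+O(1)$ for one
dyadic band of curvatures, where $n=(\mu D/\hG)^2T$, and
$\frac32\log\log T+O(1)$ for all bands together. The price of tracking a
reference is matched as well.
\item \textbf{One leader suffices at a fixed curvature ratio.}
Theorem~\ref{thm:leader} attains the optimal $\log T$ and $\log\log T$ terms
with one cone-constrained quadratic problem and one scalar equation per round.
It also answers the question of \citet{Asgari2026} affirmatively.
\end{enumerate}

Both directions come from one observation. On an interval, with gradients
$\varepsilon_t=\pm1$ and $y_t=\mu(x_t-u)$, the worst-case regret multiplied by
$\mu$ is $\sum_t(\varepsilon_ty_t-y_t^2/2)$. Up to fourth-order terms, this is
the log-likelihood ratio of a statistical model with two parameters, $u$ and
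$\mu$. About $\sqrt n$ values of $u$ can be told apart. A good learner moves
very little, so only about $\sqrt{\log n}$ values of $\mu$ can be told apart in
each band. The minimax regret is the logarithm of the total count. In the
upper bound the fourth-order terms pay for the stability error in a general
norm. In the lower bound they have the wrong sign, and we cancel them by
tilting the null distribution.

These results concern strong convexity on a bounded domain. They give no
exp-concave guarantee, and we have not optimized the additive constants.
Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:problem}--\ref{sec:proof} contain the model, the algorithm,
its guarantees and their proof. Section~\ref{sec:lower} proves the lower
bounds, Section~\ref{sec:leader} treats the single leader, and
Section~\ref{sec:discussion} lists limitations.

\section{Related work}\label{sec:related}
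The closest Euclidean bounds are collected in Table~\ref{tab:comparison}.
\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Strongly convex (SC) regret in units of $\hG^2/\mu$, for a fixed ratio
$\mu D/\hG\le1/2$ and up to additive constants. The lower bound is for the
worst $\mu$ in a dyadic band.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabularx}{\textwidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
Method & SC regret & Convex regret & Scope\\
\midrule
Gradient descent \citep{Hazan2007} & $\frac12\log T$ & --- & Needs $\mu$\\
Maler \citep{Wang2020} & $O(\log T)$ & $O(\sqrt T)$ & Also exp-concave\\
\citep[Algorithm 1]{Yang2026} & $\frac92\log T$ & $O(\sqrt{T\log T})$ & Also exp-concave\\
\citep[Algorithms 2, 3]{Yang2026} & $O(\log T)$ & $O(\sqrt T)$ & Also exp-concave\\
Quadratic leader \citep{Asgari2026} & $2\log T$ & $\sqrt2D\widehat S_T^{1/2}+2D\hG$ & $O(d)$ state\\
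\addlinespace
This work, $b=1$ & $\log T+\frac12\log\log T$ & $\sqrt2D\widehat S_T^{1/2}+2D\hG$ & $O(d)$ state\\
This work, $b=\infty$ & $\frac12\log T+\frac12\log\log T$ & $O(\sqrt{T\log\log T})$ & $O(d)$ state\\
Lower bound & $\frac12\log T+\frac12\log\log T$ & --- & Deterministic learners\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Universality with many learning rates or one leader}
MetaGrad \citep{vanErven2016} and Maler \citep{Wang2020} aggregate experts that
run on quadratic surrogates, one for each learning rate. Our surrogate is a
Bregman version of Maler's. Integrating an exponential potential over learning
rates, and then localizing the integral, is the method of Squint
\citep{Koolen2015}. Choosing the prediction by a fixed-point argument, so that
such a potential cannot grow, is defensive forecasting \citep{Chernov2010}.

\citet{Asgari2026} and \citet{Yang2026} replace the experts by one learner on a
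cone; see \citet{GrandClement2026} for conic lifting in general.
\citet{Yang2026} also cover exp-concave losses and an unknown diameter, with
strongly convex regret $O((D\hG+\hG^2/\mu)\log T)$. We take several devices from
\citet{Asgari2026}: the wealth process tied to a reference sequence, the affine
rescaling at a new gradient maximum, and the cap on wealth when regret is
positive. Section~\ref{sec:leader} also uses that paper's cone leader and its
two scalar Hessian statistics. The rescaling builds on the gradient clipping
of \citet{Cutkosky2019}.

\subsection{Betting, reference algorithms, and general norms}
Wealth arguments come from coin betting \citep{Orabona2016}. Constant regret
to a benchmark was obtained by \citet{EvenDar2008} and \citet{Sani2014}.
Logarithmic regret under strong convexity relative to a regularizer is known
when the modulus or the whole loss is available \citep{Bartlett2007,Zhou2020}.
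For a hidden modulus, \citet{Cutkosky2018} adapt to strong convexity with
respect to a norm, at the cost of an extra logarithmic factor.

\subsection{Minimax values and universal coding}
\citet{Abernethy2008} solve the quadratic game with known curvature.
\citet{Meunier2026} find the exact value for projected span methods on bounded
domains, again with known curvature. We are not aware of an earlier lower
bound that separates a hidden constant modulus from a known one in the way
proved here. Counting distinguishable parameters is the classical argument of
universal coding \citep{Rissanen1984}. That $\sum_t(x_t-u)^2$ grows like
$\log T$ under an efficient design is familiar from stochastic approximation
with an unknown slope \citep{Lai1979}.

\section{Problem formulation}\label{sec:problem}
The domain is a compact convex subset of $\mathbb R^d$ whose diameter in a norm
$\|\cdot\|$ is at most $D$. We translate it and divide by $D$, obtaining a set
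$K\ni0$ of diameter at most one. In round $t$ the learner plays $x_t\in K$ and
is shown only a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss. For
$u\in K$ let
\[
\mathcal R_T(u)=\sum_{t\le T}[f_t(x_t)-f_t(u)]
\ \le\ \mathcal L_T(u)=\sum_{t\le T}\ip{g_t}{x_t-u}.
\]
With $\|\cdot\|_*$ the dual norm, put $B_0=0$, $B_t=\max_{j\le t}\|g_j\|_*$,
$G=B_T$ and $S_t=\sum_{j\le t}\|g_j\|_*^2$.

Curvature is measured by a known function $\psi$ that is continuous and
$1$-strongly convex on $K$. We assume that $\psi$ is differentiable on a convex
set $K^\circ\subseteq K$ which contains the minimizer over $K$ of $\psi$ plus
any linear function. For $u\in K$ and $x\in K^\circ$,
\[
\Psi(u,x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}\ge\tfrac12\|u-x\|^2 .
\]
Fix $x_0\in K^\circ$ and a positive $\Delta\ge\max_u\Psi(u,x_0)$. The losses are
\emph{$\alpha$-strongly convex} if
$f_t(u)\ge f_t(x)+\ip{g}{u-x}+\alpha\Psi(u,x)$ for all such $u,x$ and all
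$g\in\partial f_t(x)$. For plays in $K^\circ$ this gives
\begin{equation}\label{eq:sc}
\mathcal R_T(u)\le\mathcal L_T(u)-\alpha\sum_t\Psi(u,x_t).
\end{equation}

The \emph{Euclidean case} is $\psi=\frac12\|\cdot\|_2^2$, $K^\circ=K$ and
$\Delta=\frac12$. There, adaptive gradient descent,
$z_{t+1}=\Pi_K(z_t-g_t/\sqrt{2S_t})$ with no move while $S_t=0$, satisfies the
standard bound \citep[Section 6.2]{Asgari2026}
\begin{equation}\label{eq:ada}
\sum_{t\le T}\ip{g_t}{z_t-u}\le\sqrt{2S_T}\qquad(u\in K)
\end{equation}
for arbitrary vectors $g_t$.

In the original coordinates $G=D\hG$, $S_T=D^2\widehat S_T$ and
$\alpha=\mu D^2$. Thus $\alpha/G=\mu D/\hG$ and $G^2/\alpha=\hG^2/\mu$.
Logarithms are natural and $\log_+=\max\{\log,0\}$. The letters $c,C$ denote
positive absolute constants that may change from line to line.

\section{A mixture of leaders with linear state}\label{sec:algorithm}
The algorithm has three inputs. The first is a reference sequence
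$z_t\in K^\circ$, with $z_t$ available before round $t$. The second is a budget
$b\in(0,\infty]$, where $1/\infty=0$. The third is a probability vector
$(\pi_k)_{k\in\mathbb Z}$ with $\sum_k\pi_k2^{-k}<\infty$, which weights the
bands $I_k=(2^{-k-1},2^{-k}]$. Write $\pi(a)=\pi_k$ for $a\in I_k$, and define
\[
\nu=\sum_k\pi_k\,\mathrm{Unif}(0,2^{1-k}],\qquad
\varphi(y)=\frac{\tanh\|y\|}{\|y\|}\,y,\qquad\varphi(0)=0,
\]
\[
\kappa(a)=1+\frac1{a^2\Delta},\qquad
P(a,E)=\frac12\log\Bigl(1+\frac E{\kappa(a)}\Bigr)+18\bigl(1-(1+E)^{-1/3}\bigr).
\]
When $B_t>0$, each $a>0$ has an objective
\begin{equation}\label{eq:J}
J_t(a,u)=\frac1{B_t}\sum_{j\le t}
\bigl[a\ip{g_j}{x_j-u}-a^2\|g_j\|_*\Psi(u,x_j)\bigr]-\frac{\Psi(u,x_0)}\Delta .
\end{equation}
Its maximum over $u\in K$ is $F_t(a)$, and its maximizer is
$m_t(a)\in K^\circ$. Start from $E_0=0$ and $W_0=1$. Round $t$ is as follows.
\begin{enumerate}
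\item If $B_{t-1}=0$, play any $x_t\in K^\circ$. Otherwise play a solution
$x_t\in K^\circ$ of
\begin{equation}\label{eq:play}
\boxed{\int w_{t-1}(a)\,\varphi\bigl(a(x_t-m_{t-1}(a))\bigr)\,d\nu(a)
=\frac{z_t-x_t}b,}
\end{equation}
where $w_t(a)=\exp\bigl(F_t(a)-P(a,E_t)-\frac12\bigr)$.
\item Observe $g_t$. If $B_t=0$, keep $E$ and $W$ as they are. Otherwise put
$h_t=g_t/B_t$, $p_t=\|h_t\|_*$, $\lambda_t=B_{t-1}/B_t$, and
\begin{equation}\label{eq:update}
E_t=\lambda_t(E_{t-1}+p_t^2),\qquad
W_t=1-\lambda_t+\lambda_t\Bigl(W_{t-1}+\frac{\ip{h_t}{z_t-x_t}}b\Bigr).
\end{equation}
\end{enumerate}

No separate state is kept for each $a$. All the objectives \eqref{eq:J} are
determined by the two vectors $\sum_jg_j$ and $\sum_j\|g_j\|_*\nabla\psi(x_j)$
and four scalars. If the reference is invariant under a common rescaling of
the gradients, so is the algorithm. In the Euclidean case, \eqref{eq:play} says
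that $x_t$ minimizes the convex function
\[
x\mapsto\int\frac{w_{t-1}(a)}a\log\cosh\bigl(a\|x-m_{t-1}(a)\|\bigr)\,d\nu(a)
+\frac{\|x-z_t\|^2}{2b}.
\]

\section{Regret guarantees}\label{sec:guarantees}
Assume $G>0$, since otherwise $\mathcal L_T=0$. Let $U_T\ge0$ be any upper
bound on $\max_{u\in K}\sum_t\ip{g_t}{z_t-u}$, and put
$\overline W=1+(1+U_T/G)/b$. For $a$ with $\pi(a)>0$ define
\begin{equation}\label{eq:H}
\begin{aligned}
\Lambda(a)&=\frac12\log\Bigl(1+\frac{E_T}{\kappa(a)}\Bigr)
+\log\frac1{\pi(a)}+\log\overline W+23,\\
H(a)&=\Lambda(a)+\frac12\log\bigl(2\Lambda(a)\bigr).
\end{aligned}
\end{equation}
Since $E_T\le T$, we have $E_T/\kappa(a)\le T\min\{1,a^2\Delta\}$.

\begin{theorem}[Simultaneous regret bounds]\label{thm:main}
For every $T$ and every gradient sequence,
\begin{equation}\label{eq:safe}
\boxed{\sum_{t\le T}\ip{g_t}{x_t-z_t}\le(1+b)G.}
\end{equation}
For every $u\in K$ and every $a$ with $\pi(a)>0$,
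\begin{equation}\label{eq:distance}
\boxed{\mathcal L_T(u)\le a\sum_{t\le T}\|g_t\|_*\Psi(u,x_t)+\frac{GH(a)}a.}
\end{equation}
If the losses are $\alpha$-strongly convex and also $a\le\alpha/G$, then
\begin{equation}\label{eq:strong}
\boxed{\mathcal R_T(u)\le GH(a)/a.}
\end{equation}
\end{theorem}

\subsection{Original coordinates and interpretation}
Let $r=\mu D/\hG$. With $a=r$, \eqref{eq:strong} reads
$\mathcal R_T(u)\le(\hG^2/\mu)H(r)$. For $b=\infty$ and fixed $r$ with
$\pi(r)>0$, this is
\[
\mathcal R_T(u)\le\frac{\hG^2}{2\mu}\bigl(\log T+\log\log T+O(1)\bigr)
\]
in every geometry, with no dependence on $d$. For example, it applies to
entropy-regularized losses on the simplex with a hidden regularization weight,
with $\hG$ measured in the maximum norm.

In the Euclidean case, take the reference \eqref{eq:ada} and the prior
\begin{equation}\label{eq:prior}
\pi_k\propto(1+k)^{-2}\quad(k\ge0),\qquad\pi_k\propto4^k\quad(k<0),
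\end{equation}
with a common normalizing constant. For $b=\infty$, the choice
$a=\sqrt{(\log\log T)/T}$ in \eqref{eq:distance} gives convex regret
$O(D\hG\sqrt{T\log\log T})$. If $T$ is known, $b=\sqrt T$ gives convex regret
$O(D\hG\sqrt T)$ and $\overline W\le4$, so the last strongly convex bound
survives. A constant budget gives the following improvement of
\citet[Theorem 1]{Asgari2026}.

\begin{corollary}[No geometric terms]\label{cor:uniform}
In the Euclidean case, let $D$ be the diameter of the domain. There is a
scale-invariant learner with $O(d)$ state which, without knowing $T$, $\hG$ or
$\mu$, guarantees
\[
\mathcal R_T(u)\le\sqrt2\,D\sqrt{\widehat S_T}+2D\hG
\]
for convex losses. For every $\mu>0$ and $T\ge3$, it also guarantees
\[
\boxed{\mathcal R_T(u)\le\frac{\hG^2}\mu\bigl(\log T+2\log\log T+C\bigr)}
\]
for $\mu$-strongly convex losses. If $\mu D\le\hG$, the coefficient of
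$\log\log T$ can be replaced by $\frac12$.
\end{corollary}

Varying moduli $\mu_t\ge0$ are covered too. In the Euclidean case,
\eqref{eq:distance} with $a=\bar\mu D/\hG$ and $\Psi\le\frac12$ gives, for every
$\bar\mu>0$,
\[
\mathcal R_T(u)\le\frac{\hG^2}{\bar\mu}H(\bar\mu D/\hG)
+\frac{D^2}2\sum_t(\bar\mu-\mu_t)_+ .
\]

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Well-definedness and the one-step inequality}
Because $\Psi(u,x)\ge\frac12\|u-x\|^2$, every $g$ satisfies
\begin{equation}\label{eq:half}
a\ip g{x-u}-a^2\|g\|_*\Psi(u,x)\le\tfrac12\|g\|_* .
\end{equation}
Hence $0<w_t(a)\le e^{t/2}$. The maximizer $m_t(a)$ is unique and continuous
in $a$. Drop the time index. The integrand in \eqref{eq:play} equals
$\omega(a,x)(x-m(a))$, where $\omega$ is continuous and
$0<\omega(a,x)\le aw(a)$. Since $\nu$ has a finite mean, the map
\[
x\mapsto\frac{z/b+\int\omega(a,x)m(a)\,d\nu(a)}{1/b+\int\omega(a,x)\,d\nu(a)}
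\]
is continuous on $K$. Its values are barycenters of probability measures on
the convex set $K^\circ\subseteq\mathbb R^d$, so they lie in $K^\circ$. By
Brouwer's theorem it has a fixed point, and this point solves \eqref{eq:play}.

Put $\chi(s)=s^2/2-\log\cosh s$. Then $\chi''=\tanh^2$, so
$0\le\chi(s)\le s^4/12$.

\begin{lemma}\label{lem:step}
Let $p=\|h\|_*\le1$, $M\ge1$ and $Z=p/(M+p)$. For all $y,y'\in\mathbb R^d$,
\[
\ip h{y'}-\frac p2\|y'\|^2-\frac M2\|y'-y\|^2
\le\log\bigl(1+\ip h{\varphi(y)}\bigr)+\frac{pZ}2+6pZ^{4/3}.
\]
\end{lemma}
\begin{proof}
Assume $p>0$, and put $s=\|y\|$ and $\delta=\|y'-y\|$. We have
$\ip h{y'}\le\ip hy+p\delta$ and $\|y'\|^2\ge(s-\delta)^2$. Maximizing over
$\delta$ bounds the left side by
\[
\ip hy-\frac{ps^2}2+\frac{pZ(1+s)^2}2
=\bigl[\ip hy-p\log\cosh s\bigr]+\frac{pZ}2
+p\Bigl[Z\Bigl(s+\frac{s^2}2\Bigr)-\chi(s)\Bigr].
\]
Write $\ip hy=p\xi s$ with $|\xi|\le1$. Convexity gives
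$e^{\xi s}\le(1+\xi\tanh s)\cosh s$. So the first bracket is at most
$p\log(1+\xi\tanh s)\le\log(1+p\xi\tanh s)=\log(1+\ip h{\varphi(y)})$.

Since $0<Z\le\frac12$, the second bracket is maximized at some $s>0$, where
$\chi'(s)=Z(1+s)$. From $\chi'(s)=s-\tanh s\ge s-1$ we get $s\le3$. The ratio
$\chi'(s)/s^3=\int_0^1s^{-2}\tanh^2(sv)\,dv$ is nonincreasing. Therefore
$2s^3/27\le\chi'(s)\le4Z$, which gives $s\le4Z^{1/3}$, and also
$\chi(s)\ge s\chi'(s)/4$. The bracket is thus at most
$Zs(3+s)/4\le6Z^{4/3}$.
\end{proof}

\subsection{The potential and affine rescaling}
We show by induction that, whenever $B_t>0$,
\begin{equation}\label{eq:inv}
\boxed{\int w_t\,d\nu\le W_t.}
\end{equation}
Let $\sigma_t(a,u)=a\ip{h_t}{x_t-u}-a^2p_t\Psi(u,x_t)$, which is at most
$\frac12$ by \eqref{eq:half}. At the first nonzero gradient we have
$F_t\le\frac12$, $E_t=0$ and $W_t=1$, so \eqref{eq:inv} holds.

Now let $B_{t-1}>0$. The function $-J_{t-1}(a,\cdot)$ is $a^2M$-strongly
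convex, where
\[
M=\frac1{B_{t-1}}\sum_{j<t}\|g_j\|_*+\frac1{a^2\Delta}\ge\kappa(a)+E_{t-1}\ge1.
\]
To see the middle inequality, unroll \eqref{eq:update} to get
$B_{t-1}E_{t-1}=\sum_{j<t}B_{j-1}p_j^2$, and note that
$B_{j-1}p_j^2\le B_{j-1}p_j=\|g_j\|_*-(B_j-B_{j-1})$.

Put $y=a(x_t-m_{t-1}(a))$ and $y'=a(x_t-u)$. Then
\[
J_{t-1}(a,u)+\sigma_t(a,u)\le F_{t-1}(a)-\frac M2\|y'-y\|^2
+\ip{h_t}{y'}-\frac{p_t}2\|y'\|^2 ,
\]
and Lemma~\ref{lem:step} applies. Let $E'=E_{t-1}+p_t^2$. Since
$M+p_t\ge\kappa(a)+E'$, the error terms of the lemma are at most
\[
p_t^2\Bigl(\frac1{2(\kappa(a)+E')}+\frac6{(1+E')^{4/3}}\Bigr)
=p_t^2\,\partial_EP(a,E')\le P(a,E')-P(a,E_{t-1}),
\]
by concavity of $P(a,\cdot)$. Define $F'(a)=\max_u(J_{t-1}+\sigma_t)(a,u)$ and
$w'(a)=\exp(F'(a)-P(a,E')-\frac12)$. We have shown that
$w'\le w_{t-1}(1+\ip{h_t}{\varphi(y)})$. Integrating and using \eqref{eq:play},
\begin{equation}\label{eq:mid}
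\int w'\,d\nu\le W_{t-1}+\ip{h_t}{z_t-x_t}/b .
\end{equation}

It remains to change the scale. By \eqref{eq:J},
\[
J_t=\lambda_t(J_{t-1}+\sigma_t)
+(1-\lambda_t)\bigl(\sigma_t-\Psi(\cdot,x_0)/\Delta\bigr),
\]
so $F_t-\frac12\le\lambda_t(F'-\frac12)$. Since $P(a,\cdot)$ is concave and
vanishes at zero, $P(a,E_t)\ge\lambda_tP(a,E')$. Hence
$w_t\le(w')^{\lambda_t}\le1-\lambda_t+\lambda_tw'$. Together with
\eqref{eq:mid} and \eqref{eq:update}, this proves \eqref{eq:inv}.

\subsection{The scale correction and the reference guarantee}\label{sec:safe}
If $b=\infty$, then $W_T=\overline W=1$ and \eqref{eq:safe} is vacuous. Let
$b<\infty$. Multiply the update of $W_t-1$ by $bB_t$ and sum over the rounds
with $B_t>0$ to get $bG(W_T-1)=\sum_t\lambda_t\ip{g_t}{z_t-x_t}$. The omitted
parts $(1-\lambda_t)g_t$ have norms $B_t-B_{t-1}$, which add up to $G$. Hence
\[
\sum_t\ip{g_t}{x_t-z_t}\le(1+b)G-bGW_T .
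\]
As $W_T>0$, this proves \eqref{eq:safe}. Adding the regret of the reference
also shows that
\begin{equation}\label{eq:cap}
\mathcal L_T(u)>0\quad\Longrightarrow\quad W_T\le\overline W .
\end{equation}

\subsection{Comparator substitution and curvature cancellation}
Fix $u$ and $a\in I_k$. Put $V=G^{-1}\sum_t\|g_t\|_*\Psi(u,x_t)$ and
$f(s)=s\mathcal L_T(u)/G-s^2V$. Inequality \eqref{eq:distance} says that
$f(a)\le H(a)$. We may therefore assume $f(a)\ge1$, and then \eqref{eq:cap}
applies.

For $0<s\le2^{1-k}$ we have $s\le4a$, so $\kappa(s)\ge\kappa(a)/16$. Also
$F_T(s)\ge f(s)-1$. Keeping only the $k$th component of $\nu$ in
\eqref{eq:inv} gives
\begin{equation}\label{eq:local}
\pi_k2^{k-1}\int_0^{2^{1-k}}e^{f(s)}\,ds
\le4e^{19.5}\,\overline W\sqrt{1+E_T/\kappa(a)} .
\end{equation}
Next, $f(a(1+\delta))=(1+\delta)(f(a)-\delta a^2V)$. This is at least
$(1-\delta^2)f(a)$ for all $\delta\in[0,1]$ if $a^2V\le f(a)$, and for all
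$\delta\in[-1,0]$ otherwise. In either case the integral in \eqref{eq:local} is
at least
\[
ae^{f(a)}\int_0^{f(a)^{-1/2}}\bigl(1-\delta^2f(a)\bigr)\,d\delta
=\frac{2ae^{f(a)}}{3\sqrt{f(a)}} .
\]
Since $2^{k-1}a\ge\frac14$ and $19.5+\log24<23$, we obtain
$f(a)-\frac12\log f(a)\le\Lambda(a)$. This implies $f(a)\le2\Lambda(a)$, and
substituting back gives $f(a)\le H(a)$. Finally, \eqref{eq:strong} follows from
\eqref{eq:distance} and \eqref{eq:sc}, because $a\|g_t\|_*\le\alpha$.
Theorem~\ref{thm:main} is proved.

\subsection{Removing the geometric terms}\label{sec:opening}
We prove Corollary~\ref{cor:uniform}. Run the reference \eqref{eq:ada} from
round one and play $x_1=z_1$. Start the algorithm in round two, with $b=1$ and
the prior \eqref{eq:prior}. Its first play is arbitrary, and we choose it so
that $\|x_2-x_1\|\ge\frac12$. This is possible because $K$ has diameter one.
The convex bound follows from \eqref{eq:ada} and \eqref{eq:safe}.

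Let $G'\le G$ be the largest gradient norm in rounds $2,\dots,T$, and suppose
first that $G'>0$. On these rounds the reference has regret at most
$(\sqrt{2T}+1)G$, so $\overline W\le5\sqrt T\,G/G'$. For $a\le1$, the quantity
$\log a+\log(1/\pi(a))$ is bounded above. For $a\ge1$, we have
$\log(1/\pi(a))\le2\log a+C$. Thus for all $a\ge T^{-1/2}$,
\[
\Lambda(a)\le\Lambda_0(a)+\log(G/G'),\qquad
\Lambda_0(a)=\log T+2\log_+a+C.
\]
The map $\Lambda\mapsto\Lambda+\frac12\log(2\Lambda)$ is $2$-Lipschitz on
$[1,\infty)$, and $2G'\log(G/G')\le G$. So \eqref{eq:distance} yields
\begin{equation}\label{eq:sub}
\sum_{t\ge2}\ip{g_t}{x_t-u}\le\frac{aG}2\sum_{t\ge2}\|x_t-u\|^2
+\frac Ga\Bigl(\Lambda_0(a)+\frac12\log(2\Lambda_0(a))+1\Bigr).
\end{equation}
This also holds trivially when $G'=0$. Let $r=\alpha/G$, so that
$G/r=\hG^2/\mu$. There are three cases.

If $r\le T^{-1/2}$, the convex bound is at most $4G\sqrt T\le4G/r$.

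If $T^{-1/2}<r\le20\sqrt{\log T}$, use \eqref{eq:sub} with $a=r$. Round one
contributes at most $G/(2r)$ by \eqref{eq:half}. We have
$\Lambda_0(r)\le\log T+\log\log T+C$, and $\Lambda_0(r)\le\log T+C$ when
$r\le1$. Both stated bounds follow.

If $r>20\sqrt{\log T}$, use $a=r/2$. The unused curvature is at least
$\frac\alpha4(\|x_1-u\|^2+\|x_2-u\|^2)\ge\alpha/32$, and round one has linear
regret at most $G$. Hence
\[
\mathcal R_T(u)\le\frac Gr\Bigl(r+4\log T+8\log r+C-\frac{r^2}{32}\Bigr)
\le\frac{CG}r,
\]
because $r^2/64\ge4\log T$. \qed

\section{Matching lower bounds}\label{sec:lower}
Take the Euclidean case with $K=[0,1]$. Fix $T\ge16$ and a deterministic
learner, which may know $T$. Let $R(a)$ be its worst-case regret over
$a$-strongly convex losses whose observed subgradients satisfy $|g_t|\le1$.
For $k\ge1$ put
\[
\mathcal H_k=\sup_{a\in I_k}aR(a),\qquad n_k=4^{-k}T,\qquad
\mathcal K=\{k\ge1:3\le n_k\le T/\log T\}.
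\]

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $k\ge1$ and $n_k\ge3$, then
$\mathcal H_k\ge\frac12\log n_k+\frac12\log\log n_k-C$.
\item The values $\mathcal H_k$ satisfy the Kraft inequality
\begin{equation}\label{eq:kraft}
\boxed{\sum_{k\in\mathcal K}\sqrt{n_k\log n_k}\;e^{-\mathcal H_k}\le C.}
\end{equation}
\item There is a reference rule, with regret at most $4\sqrt T$ on all sequences
$g_t\in\{\pm1\}$, that has the following property. Let $b\ge1$, and suppose that
the learner satisfies $\sum_{j\le t}g_j(x_j-z_j)\le1+b$ on all these sequences
for all $t\le T$. Then for $k\in\mathcal K$ with $n_k\ge\sqrt T$,
\[
\mathcal H_k\ge\tfrac12\log n_k+\tfrac12\log\log n_k+\log(1+\sqrt T/b)-C.
\]
\end{enumerate}
\end{theorem}

Part (a) accounts for the term $\frac12\log(2\Lambda)$ in \eqref{eq:H}, part (b)
for $\log(1/\pi(a))$, and part (c) for $\log\overline W$.

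Fix $k$ and write $r=2^{-k}$, $n=n_k$ and $L=\log n$. We have
$\mathcal H_k\ge0$, as the losses \eqref{eq:hard} below show with
$\varepsilon_t\equiv1$ and $u=0$. We may assume that $n$ exceeds a large
absolute constant and that
\begin{equation}\label{eq:wlog}
\mathcal H_k\le2L .
\end{equation}
For the remaining bands, (a) and (c) are immediate. Their total contribution
to \eqref{eq:kraft} is bounded, because the $n_k$ form a geometric sequence.

\subsection{Regret as a likelihood ratio}
Give the learner gradients $\varepsilon_t\in\{\pm1\}$, so that $x_t$ is a
function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. For every $a$, this
feedback is produced by the $a$-strongly convex losses
\begin{equation}\label{eq:hard}
f_t(x)=\varepsilon_t(x-x_t)+\tfrac a2(x-x_t)^2 .
\end{equation}
Let $\delta\in(0,1)$ be an absolute constant, fixed in
Section~\ref{sec:tilt}, and let
\[
\Theta=\{(v,a):r/(1+\delta)\le a\le r,\ a/2\le v\le a\}.
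\]
This set is convex and has area at least $cr^2$. For $\theta=(v,a)\in\Theta$
put $u=v/a$ and $y_t=ax_t-v$, so that $|y_t|\le r\le\frac12$. For every sign
sequence and every $\theta\in\Theta$,
\[
\mathcal F(\theta):=\sum_t\bigl(\varepsilon_ty_t-y_t^2/2\bigr)
=a\mathcal R_T(u)\le\mathcal H_k .
\]

Let $P_\theta$ be the law under which $\varepsilon_t$ has conditional
probability $e^{\varepsilon_ty_t}/(2\cosh y_t)$, and let $Q_0$ be the uniform
law. Under $P_\theta$, the conditional mean of $\varepsilon_t$ is
$\eta_t=\tanh y_t$, and $0.9|y_t|\le|\eta_t|\le|y_t|$. Put
$\xi_t=\varepsilon_t-\eta_t$. For predictable $q_t$ and $s>0$, Hoeffding's lemma
gives $\mathbb E\exp(s\sum q_t\xi_t-\frac{s^2}2\sum q_t^2)\le1$. Hence, with
$P_\theta$-probability at least $0.99$,
\begin{equation}\label{eq:conc}
\sum_tq_t\xi_t\le\frac s2\sum_tq_t^2+\frac5s .
\end{equation}
Let $\mathbb P$ be the joint law of a uniform $\theta\in\Theta$ and
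$\varepsilon\sim P_\theta$.

\subsection{The spread of the plays}
Apply \eqref{eq:conc} with $q_t=-y_t$ and $s=0.2$. It gives
$\mathcal F(\theta)\ge0.3\sum y_t^2-25$. By \eqref{eq:wlog},
\begin{equation}\label{eq:Yupper}
\mathbb P\Bigl(\sum_{t\le T}y_t^2\le8L\Bigr)\ge0.99 .
\end{equation}

Next let $T'=\lfloor T/200\rfloor$ and $Y'=\sum_{t\le T'}y_t^2$. By
\eqref{eq:conc} with $s=1$, the log-likelihood ratio of the first $T'$ signs
against $Q_0$ is at most $\frac32Y'+5$ with probability $0.99$. For fixed
$\varepsilon$ and $a$, the values of $v$ with $Y'\le L/4$ form an interval of
length at most $\sqrt{L/T'}$. Such parameters therefore fill a fraction at most
$C\sqrt{L/n}$ of $\Theta$. Changing measure to $Q_0$ gives, for large $n$,
\[
\mathbb P(Y'\le L/4)\le0.01+Ce^5n^{3/8}\sqrt{L/n}\le0.02 .
\]

Let $V=\sum_t(x_t-\bar x)^2$, where bars denote averages over all $T$ rounds.
Then $a^2V=\sum_t(y_t-\bar y)^2$. If $\sum y_t^2\le8L$ and $Y'\ge L/4$, it
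follows that
\[
\sqrt{8L}\ge a\sqrt V\ge\sqrt{Y'}-\sqrt{T'}\,|\bar y|
\ge\bigl(\tfrac12-\tfrac15\bigr)\sqrt L .
\]
Consequently the event
\[
A_k=\{\varepsilon:L/12\le r^2V\le32L\}
\]
has $\mathbb P$-probability at least $0.97$. It depends on the signs alone, and
not on $\theta$.

\subsection{Counting parameters}
Call a law $Q$ on sign sequences \emph{admissible} if
$\log(P_\theta(\varepsilon)/Q(\varepsilon))\le\mathcal F(\theta)+C$ with
$\mathbb P$-probability at least $0.9$. We claim that for admissible $Q$ and any
$A\subseteq A_k$ with $\mathbb P(A)\ge0.9$,
\begin{equation}\label{eq:count}
Q(A)\ge c\sqrt{nL}\,e^{-\mathcal H_k}.
\end{equation}
Indeed, $\mathcal F$ is a concave quadratic in $(v,a)$. Its negative Hessian
$\mathsf M$ has determinant $T\sum x_t^2-(\sum x_t)^2=TV$, which is at least
$nL/(12r^4)$ on $A_k$. If $\theta^*$ maximizes $\mathcal F$ on the convex set
$\Theta$, then
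$\mathcal F(\theta)\le\mathcal H_k-\frac12(\theta-\theta^*)^\top\mathsf M(\theta-\theta^*)$
on $\Theta$. A Gaussian integral now gives
\[
0.8\le C\sum_{\varepsilon\in A}Q(\varepsilon)\frac1{|\Theta|}
\int_\Theta e^{\mathcal F(\theta)}\,d\theta
\le\frac{C\,Q(A)\,e^{\mathcal H_k}}{\sqrt{nL}},
\]
which is \eqref{eq:count}.

\emph{Proof of (b).} If $k\in\mathcal K$, then $r^2L\le1$. On the event in
\eqref{eq:Yupper},
\[
\log(P_\theta/Q_0)-\mathcal F(\theta)=\sum_t\chi(y_t)
\le\frac{r^2}{12}\sum_ty_t^2\le1 .
\]
So $Q_0$ is admissible for all these bands. A sequence in $A_k$ satisfies
$V/(32T)\le(\log n_k)/n_k\le12V/T$. Consecutive values of $(\log n_k)/n_k$
differ by a factor of at least two, so each sequence lies in at most nine of
the $A_k$. Thus $\sum_kQ_0(A_k)\le9$, and \eqref{eq:count} gives
\eqref{eq:kraft}.

\emph{Proof of (c).} Let $\tau$ be the first time at which
$\sum_{j\le t}\varepsilon_j\le-\sqrt T$, or $T$ if there is none. The reference
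plays $0$ up to time $\tau$ and then starts \eqref{eq:ada}. Its regret is at
most $\sqrt T+1+\sqrt{2T}\le4\sqrt T$. We may assume $1+b<\sqrt T/4$, since
otherwise \eqref{eq:count} with $Q_0(A_k)\le1$ suffices.

Under $Q_0$, the process $X_t=1+b-\sum_{j\le t}\varepsilon_jx_j$ is a
martingale, and it is nonnegative for $t\le\tau$. Let $\tau'$ be the first
$t\le\tau$ with $X_t\ge\sqrt T/4$, or $\tau$ if there is none. Then
$X_{\tau'}\le\sqrt T$. So under $Q_0$ we have $\mathbb EX_{\tau'}=1+b$ and
$\mathbb E\sum_{t\le\tau'}x_t^2\le\mathbb EX_{\tau'}^2\le(1+b)\sqrt T$. By
Markov's inequality, the event
\[
A'=\{X_{\tau'}\ge\sqrt T/4\}\cup\Bigl\{\sum_{t\le\tau'}x_t^2\ge T/16\Bigr\}
\]
has $Q_0(A')\le20(1+b)/\sqrt T$.

By \eqref{eq:Yupper} and \eqref{eq:conc}, with $\mathbb P$-probability at least
$0.98$ we have both $\sum y_t^2\le8L$ and
$\sum_{t\le\tau}\varepsilon_ty_t\le13L$. Suppose that both hold, and recall
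that $x_t=u+y_t/a$ with $u\ge\frac12$ and $1/a\le2\sqrt{T/n}$. If the signs
reach $-\sqrt T$, then $X_\tau\ge\sqrt T/2-13L/a\ge\sqrt T/4$. If they do not,
then $\tau=T$ and $(\sum_tx_t^2)^{1/2}\ge\sqrt T/2-\sqrt{8L}/a\ge\sqrt T/4$.
In both cases $A'$ occurs. Applying \eqref{eq:count} to $Q_0$ and $A_k\cap A'$
proves (c).

\subsection{Cancelling the fourth-order terms}\label{sec:tilt}
When $r$ is a constant, $\sum_t\chi(y_t)$ need not be bounded. To prove (a), we
construct an admissible law for every $r\le\frac12$. Then \eqref{eq:count} and
$Q(A_k)\le1$ give the result.

Let $\hat u_1=0$. For $t\ge2$, let $\hat u_t$ minimize
$|\sum_{j<t}(\tanh(r(x_j-u'))-\varepsilon_j)|$ over $u'\in[0,1]$. Put
\[
\hat\eta_t=\tanh(r(x_t-\hat u_t)),\qquad q_t=\hat\eta_t^3,\qquad
e_t=\hat\eta_t-\eta_t .
\]
Under $Q$, let $\varepsilon_t$ have conditional probability
$e^{\varepsilon_tq_t}/(2\cosh q_t)$. This law does not depend on $\theta$.

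We first bound the errors $e_t$. Let $d_t=\tanh(r(x_t-u))-\eta_t$. Concavity of
$\tanh$ on $[0,\infty)$ gives $|d_t|\le\delta|\eta_t|$. Write $\bar d_t$ and
$\bar\xi_t$ for averages over the first $t$ rounds. Each function
$u'\mapsto\tanh(r(x_j-u'))$ has slope in $[-r,-2r/3]$ on $[0,1]$. Comparing the
minimizer $\hat u_t$ with $u$ therefore gives
$r|\hat u_t-u|\le3|\bar d_{t-1}-\bar\xi_{t-1}|$. So $|e_1|\le1$ and
\[
|e_t|\le|d_t|+3|\bar d_{t-1}|+3|\bar\xi_{t-1}|\qquad(t\ge2).
\]
Hardy's inequality gives $\sum\bar d_t^{\,4}\le(4/3)^4\sum d_t^4$. The
Azuma--Hoeffding inequality gives $\mathbb E\bar\xi_t^{\,4}\le C/t^2$. By
Markov's inequality, with $P_\theta$-probability at least $0.99$,
\begin{equation}\label{eq:err}
\sum_te_t^4\le C_1+C_1\delta^4\sum_t\eta_t^4,
\end{equation}
where the absolute constant $C_1$ does not depend on $\delta$.

Next use $\log\cosh q\le q^2/2$, and apply \eqref{eq:conc} to $-q_t$ with $s=1$.
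With probability at least $0.99$,
\[
\log\frac{P_\theta}Q-\mathcal F(\theta)
=\sum_t\bigl[\chi(y_t)-\varepsilon_tq_t+\log\cosh q_t\bigr]
\le5+\sum_t\Bigl[\frac{y_t^4}{12}-\eta_t\hat\eta_t^3+\hat\eta_t^6\Bigr].
\]
Since $|\hat\eta_t|\le\frac12$, the last summand is at most
$\eta_t^4/7-\eta_t(\eta_t+e_t)^3+(\eta_t+e_t)^4/4$. This is a quartic form in
$(\eta_t,e_t)$ in which $\eta_t^4$ has coefficient $\frac17-\frac34<-\frac12$.
By Young's inequality it is at most $-\eta_t^4/2+C_2e_t^4$, for an absolute
$C_2$. Fix $\delta$ so that $C_1C_2\delta^4\le\frac12$. By \eqref{eq:err}, for
every $\theta\in\Theta$,
\begin{equation}\label{eq:adm}
P_\theta\bigl(\log(P_\theta/Q)\le\mathcal F(\theta)+5+C_1C_2\bigr)\ge0.98 .
\end{equation}
Thus $Q$ is admissible, and Theorem~\ref{thm:lower} is proved. \qed

\subsection{The exact price of adaptation}
\begin{corollary}\label{cor:price}
The following hold with absolute implied constants, where infima are over
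deterministic learners.
\begin{enumerate}[label=(\roman*)]
\item Known curvature: if $a\le\frac12$ and $a^2T\ge3$, then
$\inf aR(a)=\frac12\log(a^2T)+O(1)$.
\item One band: if $k\ge1$ and $n_k\ge3$, then
$\inf\mathcal H_k=\frac12\log n_k+\frac12\log\log n_k+O(1)$.
\item All bands:
\[
\inf\ \sup_{2/\sqrt T\le a\le1/2}\Bigl[aR(a)-\tfrac12\log(a^2T)\Bigr]
=\tfrac32\log\log T+O(1).
\]
\item Converse to \eqref{eq:kraft}: if
$\sum_{k\in\mathcal K}\sqrt{n_k\log n_k}\,e^{-\beta_k}\le1$, then one learner
has $\mathcal H_k\le\beta_k+C$ for all $k\in\mathcal K$.
\end{enumerate}
The upper bounds hold on every Euclidean domain of diameter at most one.
\end{corollary}
\begin{proof}
Part (i) is essentially known and serves as the baseline. Gradient descent with
steps $1/(\gamma+at)$ has regret at most
$\frac\gamma2+\frac12\sum_t(\gamma+at)^{-1}$ \citep[(3.7)]{Meunier2026}. Taking
$\gamma=1/a$ gives $aR(a)\le\frac12+\frac12\log(1+a^2T)$. For the lower bound,
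note that \eqref{eq:adm} holds with $r=a$, since it used neither
\eqref{eq:wlog} nor that $r$ is dyadic. Averaging it over $v\in[a/2,a]$, with a
one-dimensional Gaussian integral, gives $0.98\le Ce^{aR(a)}/(a\sqrt T)$.

The other upper bounds use Theorem~\ref{thm:main} with $b=\infty$, which gives
$aR(a)\le\Lambda+\frac12\log(2\Lambda)$ for
$\Lambda=\frac12\log(1+a^2T)+\log(1/\pi(a))+23$. For (ii), take $\pi_k=1$; the
lower bound is Theorem~\ref{thm:lower}(a).

For (iii), take $\pi$ uniform on the $O(\log T)$ relevant bands. Then
$\Lambda\le\frac12\log(a^2T)+\log\log T+C\le C\log T$, which gives the upper
bound. Conversely, if the supremum equals $X$, then
$\mathcal H_k\le\frac12\log n_k+X$ whenever $n_k\ge16$. For large $T$,
\eqref{eq:kraft} gives
\[
e^X\ge c\sum_{k\in\mathcal K,\ n_k\ge16}\sqrt{\log n_k}\ge c(\log T)^{3/2}.
\]
For bounded $T$ the lower bound follows from $R(a)\ge0$.

For (iv), take $\pi_k$ proportional to $\sqrt{n_k\log n_k}\,e^{-\beta_k}+1/n_k$
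on $\mathcal K$. These weights add up to at most two. On $I_k$, the first
summand gives $\Lambda\le\beta_k-\frac12\log\log n_k+C$, and the second gives
$\Lambda\le C\log n_k$. Together they prove the claim.
\end{proof}

\section{Back to one quadratic leader}\label{sec:leader}
In the Euclidean case the integral in \eqref{eq:play} can be avoided, at a cost
that depends only on the curvature ratio. As in \citet{Asgari2026}, work on the
closed convex cone $\mathcal C=\{(v,a):a\ge0,\ v\in aK\}$. For $B_t>0$ let
\[
\widetilde J_t(v,a)=\frac1{B_t}\sum_{j\le t}
\Bigl[\ip{g_j}{ax_j-v}-\frac{\|g_j\|}2\|ax_j-v\|^2\Bigr]-\|v\|^2-a^2 .
\]
If $B_{t-1}=0$, play any point. Otherwise let $(v_t,a_t)$ maximize
$\widetilde J_{t-1}$ on $\mathcal C$, and replace \eqref{eq:play} by
\begin{equation}\label{eq:play2}
W_{t-1}\,\varphi(a_tx_t-v_t)=(z_t-x_t)/b .
\end{equation}
If $a_t=0$, then $x_t=z_t$ is a solution. If $a_t>0$, put $e=\|a_tz_t-v_t\|$ and
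take $x_t=z_t+s(v_t/a_t-z_t)\in K$, where $s\in[0,1]$ solves the monotone
equation $W_{t-1}\tanh((1-s)e)=se/(a_tb)$. The wealth is updated by
\eqref{eq:update}.

\begin{theorem}[A single leader]\label{thm:leader}
This learner satisfies \eqref{eq:safe}. For $a>0$ put
$\widetilde\Lambda=\frac12\log(1+T)+\log_+(1/a)+\log\overline W+58$. Then for
all $u\in K$,
\[
\mathcal L_T(u)\le\frac a2\sum_t\|g_t\|\,\|x_t-u\|^2+2aG
+\frac Ga\Bigl(\widetilde\Lambda+\frac12\log(8\widetilde\Lambda)\Bigr).
\]
\end{theorem}

For fixed $\mu D/\hG$, the strongly convex regret in units of $\hG^2/\mu$ is
therefore at most $\frac12\log T+\frac12\log\log T+O(1)$ when $b=\infty$. With
$b=1$ and the reference \eqref{eq:ada}, it is at most
$\log T+\frac12\log\log T+O(1)$, and the convex bound of
Corollary~\ref{cor:uniform} holds as well.

\begin{proof}
By \eqref{eq:play2}, the wealth before rescaling is
$W'=W_{t-1}(1+\ip{h_t}{\varphi(y)})$, where $y=a_tx_t-v_t$. So the wealth stays
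positive, and Section~\ref{sec:safe} gives \eqref{eq:safe} and \eqref{eq:cap}.

With weights $\omega_j=\|g_j\|/B_t$ for $j\le t$, define
\[
N_t=2+\sum_j\omega_j,\qquad
\rho_t=\min_{x\in\mathbb R^d}\Bigl\{2+2\|x\|^2+\sum_j\omega_j\|x_j-x\|^2\Bigr\}.
\]
Both are at least two. The minimizer is $\bar x_t=\sum_j\omega_jx_j/N_t\in K$,
and the Hessian form of $-\widetilde J_t$ is
$(v,a)\mapsto N_t\|v-a\bar x_t\|^2+\rho_ta^2$. Let
$\Gamma(s)=\frac12\log(s/2)+36(2^{-1/3}-s^{-1/3})$, which is increasing and
concave with $\Gamma(2)=0$. We claim that
\begin{equation}\label{eq:inv2}
\max_{\mathcal C}\widetilde J_t\le\tfrac12+\Gamma(N_t)+\Gamma(\rho_t)+\log W_t .
\end{equation}
Let $\sigma_t(v,a)=\ip{h_t}{ax_t-v}-\frac{p_t}2\|ax_t-v\|^2\le\frac12$. This
bound gives \eqref{eq:inv2} at the first nonzero gradient.

In a later round, omit the index $t-1$ and put
$1/M=1/N+\|x_t-\bar x\|^2/\rho\le1$. For $(v,a)\in\mathcal C$ and $y'=ax_t-v$,
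optimality of the leader and the Cauchy--Schwarz inequality give
$\widetilde J(v,a)\le\max_{\mathcal C}\widetilde J-\frac M2\|y'-y\|^2$. By
Lemma~\ref{lem:step}, adding $\sigma_t$ raises the maximum by at most
$\log(W'/W)+Z/2+6Z^{4/3}$, where $Z=p_t/(M+p_t)$. It changes the two statistics
to
\[
N'=N+p_t,\qquad\rho'=\rho+p_t\frac N{N'}\|x_t-\bar x\|^2,
\qquad\text{so that}\qquad N'\rho'=N\rho\,(1+p_t/M).
\]
Hence $Z\le Z_1+Z_2$ with $Z_1=(N'-N)/N'$ and $Z_2=(\rho'-\rho)/\rho'$, and
$Z^{4/3}\le2Z_1^{4/3}+2Z_2^{4/3}$. Since $N'-N\le1$,
\[
\frac{Z_1}2+12Z_1^{4/3}\le(N'-N)\Bigl(\frac1{2N'}+\frac{12}{(N')^{4/3}}\Bigr)
\le\Gamma(N')-\Gamma(N).
\]
The same holds for $\rho$. Thus \eqref{eq:inv2} holds before rescaling. It
survives rescaling by concavity of $\Gamma$ and $\log$, because
\[
\widetilde J_t=\lambda_t(\widetilde J+\sigma_t)
+(1-\lambda_t)(\sigma_t-\|v\|^2-a^2),
\]
$N_t\ge2+\lambda_t(N'-2)$, $\rho_t\ge2+\lambda_t(\rho'-2)$ and
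$W_t=1+\lambda_t(W'-1)$.

Now fix $a>0$ and $u$ with $\mathcal L_T(u)>0$. Put
$V=1+\|u\|^2+\frac1{2G}\sum_t\|g_t\|\|x_t-u\|^2$ and
$f(s)=\widetilde J_T(su,s)=s\mathcal L_T(u)/G-s^2V$. We have $N_T\le2+T$ and
$\rho_T\le2V$. So \eqref{eq:inv2} and \eqref{eq:cap} give
$f(s)\le\widetilde\Lambda+\frac12\log(a^2V)$ for all $s>0$. If
$a^2V\le8\widetilde\Lambda$, take $s=a$. Otherwise
\[
f(a)=2f(a/2)-a^2V/2\le2\widetilde\Lambda+\log(a^2V)-a^2V/2\le0 .
\]
In both cases $f(a)\le\widetilde\Lambda+\frac12\log(8\widetilde\Lambda)$, which
is the stated bound because $\|u\|\le1$.
\end{proof}

The two opening plays of Section~\ref{sec:opening} remove the geometric term
for this learner too. Take $b=1$ and $r=\alpha/G$. For $r\le T^{-1/2}$, use the
convex bound. For larger $r$, take $a=r/128$ and treat $G'$ as before. Then
$2aG=\alpha/64$ is half of the unused curvature $\alpha/32$, and the regret is
at most $(G/r)(r-r^2/64+C\log T)$. A single quadratic leader thus has regret
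$O(\hG^2\log T/\mu)$ for $T\ge3$, uniformly over all ratios $\mu D/\hG$.

\section{Discussion and limitations}\label{sec:discussion}
Hiding the modulus leaves the leading term of the minimax regret unchanged and
adds an iterated logarithm with an exact coefficient. Staying within a constant
of a reference algorithm costs more: it can add $\frac12\log T$ in units of
$\hG^2/\mu$. Theorem~\ref{thm:lower}(c) shows that this is unavoidable for a
method that must accept any reference with $O(\sqrt T)$ regret. It does not
show that the coefficient of $\log T$ in Corollary~\ref{cor:uniform} is optimal
among all learners with the same convex bound.

Our bounds do not dominate those of \citet{Asgari2026} on every sequence. The
additive constants are larger, so the gain appears for large $T$. That paper's
distance weights can be smaller than ours on rounds with small gradients, and
its gradient-jump bound can have better constants. Removing the geometric
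terms uses two feasible points at distance at least $D/2$.

The mixture requires a one-dimensional integral and an exact fixed point. In
the Euclidean case this is a convex problem, but for a general norm we claim no
running-time bound. The single leader is cheaper and is sharp only up to a term
of order $\log(\hG/(\mu D))$.

The lower bounds are proved on an interval, for deterministic learners, with
the gradient bound imposed on the observed subgradients. The Kraft inequality
is proved for $\mu D/\hG\le(\log T)^{-1/2}$, which omits $O(\log\log T)$ of the
bands. Whether it extends to those bands, and whether a single leader can
attain it, remain open.

\end{document}
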